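# Inertia Limits Model-Free Error Control of Empirical First-Passage Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** For reversible Markov dynamics started in equilibrium, the error of an empirical first-passage time obeys model-free bounds in units of the longest time-scale $1/\mu_1$. We determine how far such bounds extend to systems with inertia. Consider underdamped Langevin dynamics with friction $\gamma$, started in equilibrium, with any dimension, smooth confining potential and closed target. We prove that the bounds hold once $\mu_1$ is replaced by an explicit rate between $(\sqrt2-1)\min(\mu_1,\gamma)$ and $\min(\mu_1,\gamma)$. The minimum cannot be avoided. For a free particle in two dimensions we construct targets with $\mu_1\to\infty$ whose first-passage times converge to a non-degenerate law of width $1/\gamma$. Hence no non-trivial two-sided error bound in units of $1/\mu_1$ exists at any sample size. For rates up to $\gamma$ we also determine the worst-case exponential moments within an absolute factor.

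---

Kinetic rates are commonly inferred from the mean $\overline\tau_n=\sum_{i=1}^n\tau_i/n$ of a few independent first-passage times. Bebon and Godec [1,2] showed that the error of this estimate can be controlled without a model. For reversible Markov dynamics started in equilibrium they proved

$$\mathbb P(\overline\tau_n-\langle\tau\rangle\ge t)\le \exp\!\big[-n(\sqrt{1+\mu_1t}-1)^2\big],\tag{1}$$

together with a similar bound on the left tail. The only input is the slowest first-passage rate $\mu_1$. This suffices because the survival probability is a mixture of exponentials, and so never exceeds $e^{-\mu_1t}$.

Many of the data that call for such bounds come from systems with inertia, such as molecular dynamics simulations [3] and levitated particles [4]. For these systems time reversal also flips the velocities, so they lie outside the assumptions of Ref. [1]. Their generator is not normal, and its lowest eigenvalue a priori says nothing about finite times.

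Existing results do not fill this gap. Absorbed Langevin dynamics is understood at long times [5], at low temperature [6], and in special models [7], with system-dependent constants. The closest general result is due to Monmarché [8], who bounds exponential moments of hitting times through a hypocoercive relaxation rate and the equilibrium mass of the target. That bound needs quantitative information about the potential and is not expressed through $\mu_1$. Other concentration inequalities beyond reversibility concern counting observables [9] or time-averaged currents [10]. The potential-independent resolvent estimates of Ref. [11] concern dynamics without a target.

Here we show that one further number, the friction $\gamma$, is enough, and that it cannot be dispensed with. We first prove model-free bounds governed by $\min(\mu_1,\gamma)$. We then construct targets showing that this rate is optimal, and that the prefactor of our bound has the correct divergence as $\mu_1$ rises to $\gamma$. The theorems are proved in the Supplementary Material.

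***Setup.—*** In units with mass and $k_{\rm B}T$ equal to one, let

$$dx_t=v_t\,dt,\qquad dv_t=-\nabla\varphi(x_t)\,dt-\gamma v_t\,dt+\sqrt{2\gamma}\,dW_t.\tag{2}$$

The configuration space $\Omega$ is $\mathbb R^d$ or a flat torus. The potential $\varphi$ is smooth and bounded below, and $p_{\rm eq}\propto e^{-\varphi(x)-|v|^2/2}$ is normalizable. The target is a closed set $a\subsetneq\Omega$, and $\tau=\inf\{t:x_t\in a\}$. As in Ref. [1], the initial state is drawn from $\tilde p_{\rm eq}$, the equilibrium law conditioned on $x\notin a$. With $S(t)=\mathbb P(\tau>t)$, define

$$\mu_1\equiv\liminf_{t\to\infty}\frac{-\ln S(t)}{t},\qquad \chi(\lambda)\equiv\int_0^\infty e^{\lambda t}S(t)\,dt .$$

Thus $\chi(0)=\langle\tau\rangle$ and $\langle e^{\lambda\tau}\rangle=1+\lambda\chi(\lambda)$. Reversible dynamics obeys $\chi(\lambda)\le1/(\mu_1-\lambda)$.

For $\gamma,\mu\in(0,\infty)$, let $\mathfrak L(\gamma,\mu)$ be the class of all systems (2) with friction $\gamma$ and $\mu_1\ge\mu$. A bound is *model-free* if it holds throughout this class. We set $\nu\equiv\min(\mu,\gamma)$ and

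$$\kappa(\lambda)\equiv\sqrt{\gamma^2+(\gamma-\lambda)^2-(\gamma-\nu)^2}-\gamma,\qquad \kappa_0\equiv\kappa(0).$$

***Cramér–Chernoff bounds with inertia.—*** Our first main result turns the asymptotic decay rate into a non-asymptotic bound.

**Theorem 1.** *Every system in $\mathfrak L(\gamma,\mu)$ satisfies*

$$\chi(\lambda)\le\frac1{\kappa(\lambda)},\qquad \chi'(\lambda)\le\frac1{\kappa(\lambda)^2}\qquad(0\le\lambda<\nu).\tag{3}$$

It follows (Appendix I) that for all $n\ge1$ and $t\ge0$,

$$\begin{aligned}\mathbb P(\overline\tau_n-\langle\tau\rangle\ge t)&\le \exp\!\big[-n(\sqrt{1+\kappa_0t}-1)^2\big],\\ \mathbb P(\overline\tau_n-\langle\tau\rangle\le -t)&\le \exp\!\big[-n\kappa_0^2t^2/4\big],\end{aligned}\tag{4}$$

where

$$\max\{\sqrt2-1,\;1-\nu/\gamma\}\,\nu\le\kappa_0\le\nu.\tag{5}$$

The model-free bounds of Ref. [1] therefore remain valid with $\kappa_0$ in place of $\mu_1$. For rare events, $\mu=\mu_1\ll\gamma$, the relative change of the rate is at most $\mu_1/\gamma$.

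The proof rests on an integral identity for a positive solution and its velocity-reversed image. The identity limits the part of the solution that is odd in $v$, which is the part responsible for non-normality.

***Targets that defeat the reversible bounds.—*** One might suspect that $\gamma$ enters Eq. (5) only through the method. Our second main result shows otherwise.

**Theorem 2.** *Fix $\gamma>0$. There is a sequence of systems (2) with $\varphi=0$ on two-dimensional tori, whose targets are finite unions of rectangles, with the following properties. Each has finite $\mu_1$, and $\mu_1\to\infty$. Meanwhile $\gamma\tau$ converges, in distribution and with all moments, to the variable $\zeta$ with*

$$\mathbb P(\zeta>t)=\frac2\pi\arcsin e^{-t}.\tag{6}$$

The variable $\zeta$ is the time at which one velocity component first vanishes, for $\gamma=1$. Imagine a particle in a long box that is absorbed at the ends and whenever it turns around. It cannot survive indefinitely without nearly coming to rest, so $S(t)$ eventually decays faster than any exponential. Typical particles never reach the ends, however, and live for a time of order $1/\gamma$.

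A target in configuration space cannot detect velocities directly. We imitate the turning rule with microscopic Venetian blinds, which are opaque in a narrow cone of directions and almost transparent in most others.

***Sharpness below the threshold.—*** Our third main result shows that the first bound in Eq. (3) has the correct order whenever $\mu\le\gamma$.

**Theorem 3.** *There is an absolute constant $c>0$ such that, for all $0\le\lambda<\mu\le\gamma$,*

$$\frac{c\,\gamma}{(\mu-\lambda)(\gamma-\lambda)}\le\sup_{\mathfrak L(\gamma,\mu)}\chi(\lambda)\le\frac{(1+\sqrt2)\,\gamma}{(\mu-\lambda)(\gamma-\lambda)}.\tag{7}$$

*The lower bound already holds for free particles in two dimensions.*

Inertia thus adds a second pole, at $\lambda=\gamma$, to the reversible bound. To see the resulting threshold, let $\mathcal W$ be the supremum of $(\mu-\lambda)\chi(\lambda)$ over $\mathfrak L(\gamma,\mu)$ and $0\le\lambda<\mu$. Its reversible counterpart equals one. Theorems 1–3 and Appendix I give

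$$\frac{c}{1-\mu/\gamma}\le\mathcal W\le\frac1{1-\mu/\gamma}\quad(\mu<\gamma),\qquad \mathcal W=\infty\quad(\mu\ge\gamma).\tag{8}$$

In particular, if $S(t)\sim w_1e^{-\mu_1t}$ with $0<\mu_1<\gamma$, then $w_1\le(1-\mu_1/\gamma)^{-1}$.

***Uncertainty quantification.—*** These results have three consequences for inference, proved in Appendix II.

First, errors cannot be controlled in units of $1/\mu_1$ alone. For every $\gamma$, every $n$ and every $y>0$, the supremum over systems (2) with friction $\gamma$ and $0<\mu_1<\infty$ satisfies

$$\sup\;\mathbb P\big(\mu_1|\overline\tau_n-\langle\tau\rangle|\ge y\big)=1.\tag{9}$$

Second, the best model-free tail exponent is known exactly. For every $n$, $\gamma$ and $\mu$,

$$\lim_{t\to\infty}\frac{-1}{nt}\ln\sup_{\mathfrak L(\gamma,\mu)}\mathbb P(\overline\tau_n-\langle\tau\rangle\ge t)=\min(\mu,\gamma).\tag{10}$$

Third, fix $\alpha\in(0,1)$. Let $n^*$ be the least sample size that guarantees $\mathbb P(|\overline\tau_n-\langle\tau\rangle|>t)\le\alpha$ throughout $\mathfrak L(\gamma,\mu)$. If $\mu\ge\gamma$, then as $t\to0$,

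$$\frac{\pi^2}{12}z_{\alpha/2}^2-o(1)\le(\gamma t)^2\,n^*\le24\ln\frac2\alpha+o(1),\tag{11}$$

where $z_{\alpha/2}$ is the upper $\alpha/2$ quantile of the normal law. The reversible theory would prescribe of order $(\mu t)^{-2}$ samples, which is too few by a factor of order $(\mu/\gamma)^2$.

***Conclusion.—*** Model-free error control extends to equilibrium Langevin dynamics with inertia, but its time-scale is $\max(1/\mu_1,1/\gamma)$. The rate in Eq. (10) and the threshold in Eq. (8) are exact. We do not claim that the numerical constants are optimal. For $\mu>\gamma$ we have not determined how fast $\sup\chi(\lambda)$ diverges as $\lambda\uparrow\gamma$. Our extremal targets are finely structured, so better bounds may hold under geometric restrictions on the target.

***Appendix I: Properties of $\kappa$ and deviation bounds.—*** On $[0,\nu]$ we have $\kappa(2\gamma+\kappa)=(\nu-\lambda)(2\gamma-\nu-\lambda)$ and $\kappa\le(\sqrt2-1)\gamma$. Hence

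$$\kappa(\lambda)\ge\frac{(\nu-\lambda)(\gamma-\lambda)}{(1+\sqrt2)\gamma}.$$

Next, $-\kappa'=(\gamma-\lambda)/(\gamma+\kappa)\le1$ and $\kappa(\nu)=0$, so $\kappa_0-\lambda\le\kappa(\lambda)\le\nu-\lambda$. Inserting the last inequality into the formula for $\kappa'$ gives $-\kappa'\ge1-\nu/\gamma$, and therefore

$$\kappa(\lambda)\ge(1-\nu/\gamma)(\nu-\lambda).$$

This proves Eq. (5) and, with Theorem 1, the upper bounds in Eqs. (7) and (8).

For $0\le\lambda<\kappa_0$, Theorem 1 yields

$$\ln\langle e^{\lambda(\tau-\langle\tau\rangle)}\rangle\le\lambda[\chi(\lambda)-\chi(0)]\le\lambda\int_0^\lambda\frac{dl}{(\kappa_0-l)^2}=\frac{(\lambda/\kappa_0)^2}{1-\lambda/\kappa_0}.$$

For $\lambda\ge0$, the inequality $e^{-y}\le1-y+y^2/2$ and the identity $\langle\tau^2\rangle=2\chi'(0)$ give $\ln\langle e^{-\lambda(\tau-\langle\tau\rangle)}\rangle\le(\lambda/\kappa_0)^2$. Optimizing Chernoff's inequality, as in Ref. [1], gives Eq. (4).

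***Appendix II: Proof of Eqs. (9)–(11).—*** Along the sequence of Theorem 2, $\gamma(\overline\tau_n-\langle\tau\rangle)$ converges in law to $\overline\zeta_n-\langle\zeta\rangle$, which has no atoms. Since $\mu_1\to\infty$, Eq. (9) follows.

For every $\lambda\in(0,\nu)$, the probability in Eq. (10) is at most $e^{-n\lambda t}[1+\lambda/\kappa(\lambda)]^n$. Because $\langle\tau\rangle\le1/\kappa_0$, it is at least $S(nt+n/\kappa_0)$. If $\mu\le\gamma$, the slab of Lemma 2 has $\mu_1=\mu$ and $S(t)\ge ce^{-\mu t}$. If $\mu>\gamma$, Theorem 2 gives $\sup S(t)\ge\frac2\pi e^{-\gamma t}$. This proves Eq. (10).

The upper bound in Eq. (11) follows from Eq. (4) with $\kappa_0=(\sqrt2-1)\gamma$. For the lower bound, Theorem 2 forces $\mathbb P(|\overline\zeta_{n^*}-\langle\zeta\rangle|>\gamma t)\le\alpha$, so $n^*\to\infty$ as $t\to0$. The variable $\zeta$ has the law of $-\ln\sin\Theta$ with $\Theta$ uniform on $(0,\pi/2)$, and its variance is $\pi^2/12$. The central limit theorem completes the proof.

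---

# Supplementary Material

Sections S1, S2 and S3 prove Theorems 1, 2 and 3, respectively. Throughout, $R(x,v)=(x,-v)$ and $Rf=f\circ R$. "Even" and "odd" refer to $R$.

## S1. Proof of the model-free bounds

The indefinite form $(Rf|f)$ is a known tool for Kramers-type operators [12]. Identities involving the logarithmic ratio of an eigenfunction and its adjoint have been used for incompressible flows [13]. Lemma 1 draws on both ideas.

### A. An elliptic approximation

Let $D$ be a bounded, open, $R$-invariant set with smooth boundary whose closure lies in $(\Omega\setminus a)\times\mathbb R^d$. Such sets exhaust $(\Omega\setminus a)\times\mathbb R^d$: take regular sublevel sets of a smooth even exhaustion function. In this section, integrals without a differential, the inner product $(\cdot|\cdot)$ and the norm refer to $\tilde p_{\rm eq}$ restricted to $D$. In particular $\|1\|\le1$.

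For $\varepsilon>0$ consider the generator $\hat L=\hat A+\hat F$ with Dirichlet conditions on $\partial D$, where

$$\hat A=v\cdot\nabla_x-\nabla\varphi\cdot\nabla_v,\qquad \hat F=\gamma(\Delta_v-v\cdot\nabla_v)+\varepsilon(\Delta_x-\nabla\varphi\cdot\nabla_x).$$

The vector field $\hat A$ preserves $p_{\rm eq}$ and anticommutes with $R$. The operator $\hat F$ commutes with $R$. If $f$ vanishes on $\partial D$, then

$$-(f|\hat Fg)=\int\Gamma(f,g),\qquad \Gamma(f,g)\equiv\gamma\nabla_vf\cdot\nabla_vg+\varepsilon\nabla_xf\cdot\nabla_xg.$$

Hence $\hat L^*=R\hat LR$. We write $\Gamma(f)=\Gamma(f,f)$.

### B. Lemma 1: The odd part of a positive solution is small

*Let $\lambda\ge0$ and $k>0$. Let $f\in C^\infty(\overline D)$ be non-negative and vanish on $\partial D$. Write $f=u+j$ with $u$ even and $j$ odd. If $-\hat Lf=\lambda f+ku$, then*

$$(\gamma+k)\|j\|^2\le(\lambda+k)\|u\|^2.\tag{S1}$$

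*Proof.* Put $g=Rf=u-j$. Then

$$-\hat Af-\hat Ff=\lambda f+ku,\qquad \hat Ag-\hat Fg=\lambda g+ku.\tag{S2}$$

If $f$ or $g$ vanishes identically on a component of $D$, then so does $u$ by Eq. (S2), and hence both $f$ and $g$ do. We discard these components. On the others, the strong maximum principle and Hopf's lemma show that $f$ and $g$ are both comparable to the distance from $\partial D$. Thus $\ln(f/g)$ is bounded.

Define

$$H(f,g)=\tfrac12(f^2-g^2)+fg\ln\frac fg .$$

Its partial derivatives are

$$H_f=f+g+g\ln\frac fg,\qquad H_g=-f-g+f\ln\frac fg,$$
$$H_{ff}=1+\frac gf,\qquad H_{fg}=\ln\frac fg,\qquad H_{gg}=-1-\frac fg.$$

As functions on $D$, the quantities $H$, $H_f$ and $H_g$ have bounded gradients and vanish on $\partial D$, so we may integrate by parts.

Multiply the first equation in (S2) by $H_f$ and the second by $-H_g$, add them, and integrate. The transport terms give $-\int\hat A[H(f,g)]=0$. The two terms containing $H_{fg}\Gamma(f,g)$ cancel. Using $fH_f-gH_g=(f+g)^2=4u^2$ and $H_f-H_g=4u-2j\ln(f/g)$, we obtain

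$$\int\Big[\Big(1+\frac gf\Big)\Gamma(f)+\Big(1+\frac fg\Big)\Gamma(g)\Big]=4(\lambda+k)\|u\|^2-2k\int uj\ln\frac fg.\tag{S3}$$

Since $(g/f)\Gamma(f)+(f/g)\Gamma(g)\ge-2\Gamma(f,g)$, the left side is at least

$$\int\Gamma(f-g)\ge4\gamma\int|\nabla_vj|^2.$$

Extended by zero, $j$ is Lipschitz and odd in $v$, so its Maxwellian mean vanishes at each $x$. The Gaussian Poincaré inequality gives $\int|\nabla_vj|^2\ge\|j\|^2$.

On the right side, $uj\ln(f/g)=2uj\operatorname{artanh}(j/u)\ge2j^2$. Inserting both estimates into Eq. (S3) proves Eq. (S1). ∎

### C. Theorem 1: From the decay rate to exponential moments

Fix $0<\nu'<\nu$ and a set $D$ as above.

*Step 1: the decay rate survives the approximation.* For $\varepsilon\ge0$, let $M_\varepsilon(t)$ be the supremum, over starting points in $\overline D$, of the probability of staying in $\overline D$ during $[0,t]$. This quantity is unchanged if we modify $\varphi$ far away so that its derivatives are bounded.

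The dynamics (2) satisfies Hörmander's bracket condition, so its transition density at time one is jointly continuous [14], and hence bounded on $\overline D\times\overline D$. Therefore $M_0(t+1)\le C_DS(t)$. As $\mu_1>\nu'$, there is $t_0>0$ with $M_0(t_0)<e^{-\nu't_0}$.

The law of the path is weakly continuous in $\varepsilon$ and the starting point jointly. The event of staying in $\overline D$ is closed, and $\overline D$ is compact. Hence $M_\varepsilon(t_0)<e^{-\nu't_0}$ for all small $\varepsilon>0$. Fix such an $\varepsilon$.

By the Markov property, the killed semigroup $e^{t\hat L}$ has norm $O(e^{-\nu't})$ on $L^\infty$. The same holds on $L^1$ because $\hat L^*=R\hat LR$, and on $L^2$ by interpolation. For $\lambda<\nu'$ the elliptic resolvent

$$G_\lambda=(-\hat L-\lambda)^{-1}=\int_0^\infty e^{\lambda t}e^{t\hat L}\,dt$$

is thus well defined, compact and positivity preserving, with $G_\lambda^*=RG_\lambda R$.

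*Step 2: a differential inequality.* Let $\Pi=(1+R)/2$. For even $g$,

$$\partial_\lambda(g|G_\lambda g)=(RG_\lambda g|G_\lambda g)=\|\Pi G_\lambda g\|^2-\|(1-\Pi)G_\lambda g\|^2.\tag{S4}$$

The operator $\Pi G_\lambda\Pi$ is self-adjoint, compact and positivity preserving. Its norm $\rho(\lambda)>0$ is therefore the maximum of $(g|G_\lambda g)$ over even $g\ge0$ with $\|g\|=1$, attained at an eigenfunction $u\ge0$. As a supremum of convex functions of $\lambda$, $\rho$ is convex. Consequently $k\equiv1/\rho$ is locally Lipschitz.

Fix $\lambda\in[0,\nu')$ and put $f=kG_\lambda u\ge0$. Then $\Pi f=u$ and $-\hat Lf=\lambda f+ku$. Iterating elliptic regularity gives $f\in C^\infty(\overline D)$, so Lemma 1 applies with $j=f-u$.

The function $\lambda'\mapsto\rho(\lambda')-(u|G_{\lambda'}u)$ is non-negative and vanishes at $\lambda$. Wherever $\rho$ is differentiable, Eq. (S4) thus gives $\rho'=\rho^2(1-\|j\|^2)$. By Lemma 1,

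$$-k'=1-\|j\|^2\ge\frac{\gamma-\lambda}{\gamma+k}\qquad\text{for almost every }\lambda.$$

So $(\gamma+k)^2-(\gamma-\lambda)^2$ is non-increasing on $[0,\nu')$. Since $k>0$, its limit at $\nu'$ is at least $\gamma^2-(\gamma-\nu')^2$. Hence

$$k(\lambda)\ge\sqrt{\gamma^2+(\gamma-\lambda)^2-(\gamma-\nu')^2}-\gamma.\tag{S5}$$

*Step 3: removing the approximation.* Let $S_{D,\varepsilon}(t)=(1|e^{t\hat L}1)$. The definition of $\rho$ and Eq. (S4) with $g=1$ give

$$\int_0^\infty e^{\lambda t}S_{D,\varepsilon}(t)\,dt\le\frac1{k(\lambda)},\qquad\int_0^\infty te^{\lambda t}S_{D,\varepsilon}(t)\,dt\le\frac1{k(\lambda)^2}.$$

Staying in $D$ during $[0,t]$ is an open event, so $\liminf_{\varepsilon\to0}S_{D,\varepsilon}(t)$ is at least the corresponding probability for the dynamics (2). Insert Eq. (S5) and apply Fatou's lemma as $\varepsilon\to0$. Then let $D$ increase to $(\Omega\setminus a)\times\mathbb R^d$, and let $\nu'\uparrow\nu$. This gives Eq. (3). ∎

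## S2. Construction of the targets

From now on $\varphi=0$. Rescaling time and length, we take $\gamma=1$. Let $Z=(X,V)$ be the free process in one dimension. Started from $dx\otimes\mathcal N(0,1)$, it defines a stationary $\sigma$-finite path measure $\mathbb M$, which is invariant under time reversal combined with $R$. The symbols $c$ and $C$ denote positive absolute constants that may change from line to line.

We use the following elementary fact twice. Given $Z_0$ and $V_r$, the position $X_r$ is Gaussian with variance

$$2r-4\tanh(r/2).\tag{S6}$$

This is positive for $r>0$, and at least $cr$ for $r\ge1/2$.

### A. Lemma 2: Survival in a slab

Let $Q_b(t)$ be the probability that $|X|<b$ throughout $[0,t]$ when $Z_0=(0,0)$. Let $S_b(t)$ be the same probability when $Z_0$ is drawn from equilibrium in the slab $|x|<b$.

*The limit $m(b)=-\lim_{t\to\infty}t^{-1}\ln Q_b(t)$ is finite and equals the rate $\mu_1$ of the slab. As $b$ varies, it takes every value in $(0,\infty)$. The set $\{b:\frac12\le m(b)\le2\}$ is compact in $(0,\infty)$. From any starting point, the survival probability is at most $Q_b(t)$. If $m=m(b)\le2$, then*

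$$Q_b(t)\ge e^{-mt},\qquad S_b(t)\ge c\,Q_b(t+1/m)\ge ce^{-mt}.\tag{S7}$$

*Proof.* A centered Gaussian measure is log-concave, and its mass on a symmetric convex set does not increase under translation [15]. The second property shows that no starting point does better than the origin. So $Q_b$ is submultiplicative, $m(b)$ exists, and $Q_b(t)\ge e^{-m(b)t}$.

From the origin, $X_t=\int_0^te^{-(t-r)}\sqrt2\,W_r\,dr$. The particle therefore survives whenever $|\sqrt2W|$ stays below $b$. Thus

$$-\ln\mathbb P_0(|X_1|<b)\le m(b)\le\frac{\pi^2}{4b^2}.$$

By log-concavity $m$ is convex, and hence continuous. It tends to $\infty$ as $b\to0$ and to $0$ as $b\to\infty$. This proves the claims about its range and about compactness.

For $r\ge1/2$, Eq. (S6) shows that the law of $Z_r$ from the origin is at most $Cr^{-1/2}\,dx\otimes\mathcal N(0,1)$. Hence

$$Q_b(t+r)\le Cb\,r^{-1/2}S_b(t).$$

Together with $S_b\le Q_b$, this identifies $m(b)$ with $\mu_1$. For $m\le2$, take $r=1/m$ and use $b\sqrt m\le\pi/2$ to obtain Eq. (S7). ∎

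### B. Lemma 3: Absorption at turning points

For $0\le b<\ell$, let $\sigma$ be the hitting time of the closed phase-space set

$$\mathcal T=\{|x|\ge\ell\}\cup\{|x|\ge b,\ v=0\}.$$

Let $S_{b,\ell}(t)=\mathbb M(\sigma>t)/(2\ell)$ be its equilibrium survival probability, and put $m(0)=\infty$.

*Before $\sigma$, the times at which $|X|<b$ form a single, possibly empty, interval. Moreover, $\liminf_{t\to\infty}-t^{-1}\ln S_{b,\ell}(t)\ge m(b)$.*

*Proof.* Leaving the slab and returning requires a turning point with $|X|\ge b$. This proves the first claim.

Suppose that $V\ne0$ and $|X|<\ell$ on $[0,i]$, where $i$ is an integer. Then $X$ is monotone, so $\sum_{l=1}^i|X_l-X_{l-1}|\le2\ell$. Given the past, each increment is Gaussian with a fixed positive variance. The conditional mean of $e^{-\theta|X_l-X_{l-1}|}$ is therefore at most $C/\theta$. From any starting point, the event thus has probability at most $e^{2\ell\theta}(C/\theta)^i$ for every $\theta>0$. This decays faster than any exponential.

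A path with $\sigma>t$ consists of at most two such monotone stretches and one stay in the slab. Rounding their ends inward to integers removes a bounded amount of time and leaves $O(t^2)$ possibilities. The Markov property and Lemma 2 give $S_{b,\ell}(t)=O(t^2e^{-\beta t})$ for every $\beta<m(b)$. ∎

### C. Lemma 4: Venetian blinds

This is a finite version of a classical construction [16], which we prove for completeness. Let $\mathrm{pr}_s(x,y)=x-sy$, and let $|\cdot|$ denote Lebesgue measure when applied to a set.

*For $\delta,\eta\in(0,1)$ there are a compact set $E\subset\mathbb R^2$ and a bounded open set $O\supset E$ such that*

$$\mathrm{pr}_s(E)\supset[0,1]\quad(|s|\le\delta),\qquad|\mathrm{pr}_s(O)|\le\eta\quad(2\delta\le|s|\le1/\eta).$$

*Proof.* Consider the polygonal path $(1,0)\to(2,1/\delta)\to(6,-3/\delta)$. Along it, $\mathrm{pr}_s$ is positive and non-decreasing if $|s|\le\delta$, and has a zero if $|s|\ge2\delta$. Choose successive points $e_0=(1,0),e_1,\dots,e_M$ on the path so densely that $\min_i|\mathrm{pr}_s(e_i)|\le\eta/2$ whenever $2\delta\le|s|\le1/\eta$.

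We construct sets $E_i$, each a union of $n_i$ translates of the segment $[0,e_i/n_i]$, starting from $E_0=[0,e_0]$. Given $E_i$, choose a bounded open neighborhood $O_i$ of it with

$$|\mathrm{pr}_s(O_i)|\le|\mathrm{pr}_s(e_i)|+\eta/2\qquad\text{for all }|s|\le1/\eta.$$

To obtain $E_{i+1}$, cut every segment into $l$ equal pieces. Replace each piece by the segment with the same initial point and vector $e_{i+1}/(ln_i)$.

For $|s|\le\delta$ this replacement can only enlarge the projection. By induction, the compact set $E_i$ lies in the open set $O_0\cap\dots\cap O_i$. Taking $l$ large makes $E_{i+1}$ lie there too. Finally, set $E=E_M$ and $O=\bigcap_{i\le M}O_i$. ∎

### D. Lemma 5: Targets in configuration space imitate the turning rule

*Fix $0\le b<\ell$. On the torus $(\mathbb R/4\ell\mathbb Z)\times(\mathbb R/\mathbb Z)$ there is a sequence of targets, each a finite union of rectangles, along which $S(t)\to S_{b,\ell}(t)$ at all continuity points $t>0$, and $\liminf\mu_1\ge m(b)$.*

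*Proof.* Write the position as $(X,Y)$ with $X\in[-2\ell,2\ell)$. We start the process from unconditioned equilibrium, so that $\sigma$ and $\tau$ live on the same probability space. Each equals zero if the path starts in the respective target.

*Step 1: the target.* Take $E$ and $O$ from Lemma 4. Let $E'\subset O$ be a finite union of closed squares containing $E$ in its interior. For an integer $N$, and for $h>0$ with $4\ell/h$ an integer, set

$$a=\{|x|\ge\ell\}\ \cup\bigcup_{\substack{i,l\in\mathbb Z\\ b-\delta\le|ih|\le\ell}}\big[(ih,\,l/N)+hE'\big].$$

Call $r$ a *crossing* if $Y_r\in\mathbb Z/N$, and call $s=V_r/\dot Y_r$ its *slope*. A $C^1$ process with bounded one-time densities almost surely has no tangency to a given level [17]. So every crossing has $\dot Y_r\ne0$, and bounded time intervals contain finitely many crossings.

*Step 2: choice of parameters.* Fix $\epsilon>0$, and fix $t_0$ with $\mathbb P(\sigma>t_0)<\epsilon$. Choose $\delta$, then $N$, then $\eta$, so that each of the following fails with probability less than $\epsilon$.

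1. We have $|V_r|>2\delta|\dot Y_r|$ whenever $r\le\sigma-\epsilon$ and $|X_r|\ge b-2\delta$. This holds for small $\delta$, because $Z$ keeps a positive distance from $\mathcal T$ on $[0,\sigma-\epsilon]$.
2. Either $|X_\sigma|\ge\ell$, or some crossing in $(\sigma,\sigma+\epsilon)$ has $|s|<\delta$ and $b-\delta<|X_r|<\ell$. This holds for large $N$. Indeed, $|X_\sigma|<\ell$ implies $V_\sigma=0$ and $|X_\sigma|\ge b$, while $\dot Y_\sigma\ne0$ almost surely by independence.
3. There are at most $\epsilon/\eta$ crossings in $[0,t_0]$, and all have $|s|\le1/\eta$. This holds for small $\eta$.

Call a crossing in $[0,t_0]$ *bad* if $|s|\ge2\delta$ and $X_r/h\in\mathrm{pr}_s(O)+\mathbb Z$. Given the paths of $V$ and $Y$, the point $X_0$ is uniform, so $X_r/h$ is uniform modulo one. By Lemma 4, for every admissible $h$, the probability that item 3 holds and a bad crossing exists is at most $\epsilon$.

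*Step 3: the limit $h\to0$.* On a bounded time interval, the path can meet a blind only within time $O(h)$ of a crossing. There it deviates from its tangent line by $o(h)$.

Magnify the blind with index $(i,l)$ by $1/h$ about $(ih,l/N)$. The tangent line becomes $\{\mathrm{pr}_s=X_r/h-i\}$. For $h$ below a positive, path-dependent threshold, two implications therefore hold:

- if the line meets $E$, the path meets the blind;
- if the path meets the blind, the line meets $O$.

At the crossing in item 2, the line meets $E$ for $i=\lfloor X_r/h\rfloor$. Hence $\tau\le\sigma+\epsilon$ for small $h$.

Conversely, a hit before $\sigma-2\epsilon$ requires a crossing with $r\le\sigma-\epsilon$ and $|X_r|\ge b-2\delta$ whose line meets $O$. By item 1 this crossing is bad, provided $\sigma\le t_0$. Altogether,

$$\limsup_{h\to0}\mathbb P(|\tau-\sigma|>2\epsilon)\le5\epsilon.$$

The blinds have total area $O(h)$, so the probability of starting outside $a$ tends to $1/2$. Letting $\epsilon\to0$ along a diagonal sequence proves the convergence of $S$.

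*Step 4: the decay rate.* Let $T_r$ be the semigroup without absorption. Put $p=1+e^r$, with conjugate exponent $p'=1+e^{-r}$.

By Eq. (S6), the position on the torus at time $r$ has a bounded density given the initial state and the final velocity. For $g\ge0$, the function $T_rg$ is thus at most a constant times the Ornstein–Uhlenbeck evolution of the position average of $g$. By Nelson's theorem [18], that evolution is a contraction from $L^{p'}$ to $L^p$ when $e^{2r}\ge(p-1)/(p'-1)$, which holds here with equality. So $C_r\equiv\|T_r\|_{p'\to p}$ is finite, and it does not depend on the target.

For the absorbed semigroup $P_t$, Hölder's inequality and stationarity give

$$|\langle g_1P_tg_2\rangle_{\rm eq}|\le\|g_1\|_p\|g_2\|_p\,S(t)^{1-2/p}.$$

Hence $\|T_rP_t\|_{p\to p}\le C_rS(t)^{1-2/p}$. Switching absorption off on some intervals can only increase survival, so

$$\mathbb P\big(\tau>i(r+t)\big)\le\|(T_rP_t)^i1\|_p\le\big[C_rS(t)^{1-2/p}\big]^i$$

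for all integers $i\ge1$. Every target on this torus therefore satisfies

$$\mu_1\ge\frac{-(1-2/p)\ln S(t)-\ln C_r}{r+t}.$$

Pass to the limit along the sequence of targets at a continuity point $t$. Then let $t\to\infty$ using Lemma 3, and finally let $r\to\infty$. This gives $\liminf\mu_1\ge m(b)$. ∎

### E. Theorem 2: Diverging rate with a non-degenerate limit law

Take $b=0$, and let $\zeta$ be the first zero of the stationary process $V$. Reflecting the path after $\zeta$ gives

$$\mathbb P(\zeta>t)=\langle\operatorname{sgn}V_0\operatorname{sgn}V_t\rangle=\frac2\pi\arcsin e^{-t}.$$

The distance traveled before $\zeta$ is finite and independent of $X_0$. Hence $S_{0,\ell}(t)\to\mathbb P(\zeta>t)$ as $\ell\to\infty$. Lemma 5 and a diagonal choice give targets with $\mu_1\to\infty$ and $\tau\to\zeta$ in law.

Once $\mu_1\ge1$, Theorem 1 bounds $\langle e^{\tau/2}\rangle$ uniformly, so all moments converge.

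Finally, the complement of each target contains an open square, of side $2b'$ say. Then $S(t)$ is at least a constant multiple of $S_{b'}(t)^2$, and $\mu_1\le2m(b')<\infty$. ∎

## S3. Proof of the matching lower bound

Appendix I gave the upper bound in Theorem 3. For the lower bound let $0\le\lambda<\mu\le1$. By Lemma 2 we may choose $b$ with

$$m\equiv m(b)=2\mu-\lambda\in(\mu,2],\qquad\text{so that}\qquad m-\lambda=2(\mu-\lambda).$$

If $\lambda\le1/2$, the slab itself, placed on a two-dimensional torus, suffices: Eq. (S7) gives $\chi(\lambda)\ge c/(\mu-\lambda)$.

Assume from now on that $\lambda>1/2$. Then $m\in[\frac12,2]$, so $b$ lies in a fixed compact subset of $(0,\infty)$. We use the model of Lemma 3 and count paths that fly in without turning, remain in the slab, and fly out again.

### A. The stay in the slab

Define

$$I=\int_0^\infty e^{\lambda t}Q_b(t)\,dt,\qquad J=\int_0^\infty e^{\lambda t}Q_b(t+1/m)\,dt.$$

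By Eq. (S7), $I\ge1/(m-\lambda)$ and $J\ge1/(2e)$. Splitting $I$ at $t=1/m$ gives $I\le2e+eJ\le CJ$. Using Eq. (S7) again, $\int_0^\infty e^{\lambda t}S_b(t)\,dt\ge c_0I$ for an absolute constant $c_0>0$.

Let $K=\{|x|\le(1-\theta)b,\ |v|\le1/\theta\}$. Choose the absolute constant $\theta>0$ so that the complement of $K$ has equilibrium probability at most $c_0/4$ in the slab. Let $S_K(t)$ be the probability of the event defining $S_b(t)$ with the further requirement $Z_0,Z_t\in K$. Lemma 2 and time reversal give $S_K\ge S_b-(c_0/2)Q_b$. Hence

$$\int_0^\infty e^{\lambda t}S_K(t)\,dt\ge\frac{c_0}2I\ge\frac{c}{\mu-\lambda}.\tag{S8}$$

### B. The flight out

Start the velocity at $v>0$, and let $\zeta$ again denote its first zero. Then

$$\mathbb P_v(\zeta>t)=\operatorname{erf}\frac{v}{\sqrt{2(e^{2t}-1)}}.$$

This is at most $C(1+v)e^{-t}$ for all $v>0$, and at least $ce^{-t}$ for $v\ge1$.

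Now let $v\in[1,2]$. By reflection,

$$\mathbb E_v[V_r+V_r^3;\zeta>r]=\mathbb E_v[V_r+V_r^3]\le Ce^{-r}.$$

For $r\le t$, the Markov property at time $r$ then gives

$$\mathbb E_v[V_r;\zeta>t]\le Ce^{-(t-r)}\,\mathbb E_v[V_r(1+V_r);\zeta>r]\le Ce^{-t}.$$

Integrate over $r\in[0,t]$ and apply Markov's inequality. For a sufficiently large absolute constant $C_1$ we obtain

$$\mathbb P_v(\zeta>t,\ X_t-X_0<C_1t)\ge ce^{-t}\qquad(t>0).\tag{S9}$$

Next consider paths on $[0,1]$ that start at $z\in K$, avoid $\{|x|\ge b+1\}\cup\{|x|\ge b,\,v=0\}$, and end with $X_1>b$ and $1<V_1<2$. They form a non-empty open set. Its probability is positive, because $V$ has full support among continuous paths with the given initial value. This probability is lower semicontinuous in $(z,b)$, which ranges over a fixed compact set, so it is at least $c$.

Choose $\ell=b+1+C_1/(1-\lambda)$. Combining the last paragraph with Eq. (S9) gives $\mathbb P_z(|X_1|>b,\ \sigma>1+t)\ge ce^{-t}$ for $0<t\le1/(1-\lambda)$. Therefore

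$$q(z)\equiv\int_1^\infty e^{\lambda t}\,\mathbb P_z(|X_1|>b,\ \sigma>t)\,dt\ge\frac c{1-\lambda}\qquad(z\in K).\tag{S10}$$

### C. Theorem 3: Joining the three stages

For a path with $\sigma>t$, call a pair $1\le r_1\le r_2\le t-1$ *admissible* if

$$Z_{r_1},Z_{r_2}\in K,\qquad|X_{r_1-1}|>b,\qquad|X_{r_2+1}|>b.$$

By Lemma 3, the times spent in the slab form an interval. In an admissible pair, $r_1$ lies within one time unit after its left end, and $r_2$ within one time unit before its right end. The set of admissible pairs thus has area at most one, so this area is a lower bound for the indicator of $\{\sigma>t\}$.

Integrate this inequality against $e^{\lambda t}\,dt\,d\mathbb M$, and put $r=r_2-r_1$. The Markov property at $r_2$ turns the final stage into $q(Z_{r_2})$. Time reversal at $r_1$ turns the initial stage into $q(RZ_{r_1})$. By stationarity,

$$\begin{aligned}2\ell\int_0^\infty e^{\lambda t}S_{b,\ell}(t)\,dt&\ge\int_0^\infty e^{\lambda r}\,\mathbb M\big[q(RZ_0)\,q(Z_r);\ Z_0,Z_r\in K,\ |X|<b\text{ on }[0,r]\big]\,dr\\&\ge2b\,\big(\inf_Kq\big)^2\int_0^\infty e^{\lambda r}S_K(r)\,dr.\end{aligned}$$

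Since $b/\ell\ge c(1-\lambda)$, Eqs. (S8) and (S10) yield

$$\int_0^\infty e^{\lambda t}S_{b,\ell}(t)\,dt\ge\frac{c}{(\mu-\lambda)(1-\lambda)}.$$

Finally, apply Lemma 5. Because $m(b)>\mu$, its targets eventually belong to $\mathfrak L(1,\mu)$. By Fatou's lemma, $\liminf\chi(\lambda)$ along the sequence is at least the last integral. Restoring $\gamma$ gives the lower bound in Eq. (7). ∎
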